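\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Extreme classification without a coin:\\ three directions and no more}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bleakley and Ramdas showed that one labeled observation from each of two distinct unknown distributions suffices to classify a new observation better than chance. In $\R^d$ with $d\ge2$, their rules either randomize or encode the data digit by digit into the real line. We ask whether a deterministic rule that respects the geometry can do the same, and show that it cannot. If a deterministic translation-invariant rule never loses to chance on densities and sometimes wins, then its accuracy is exactly the average accuracy of their order rule along three fixed directions. Every triple of directions occurs, and on the line the order rule is unique up to reflection and null sets. An invariant rule that rolls an $m$-sided die and never loses can see $3m$ directions, but no more. Without assuming invariance, we prove that no rule given by a finite formula, in the o-minimal sense, and using a bounded number of coin tosses beats chance for all distinct pairs of densities when $d\ge2$. One additional training example removes both obstructions.
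\end{abstract}

\section{Introduction}

Does a classifier that has seen only two labeled points need to toss a coin? Let $P$ and $Q$ be unknown distributions on $\R^d$. We receive independent references $X\sim P$ and $Z\sim Q$, together with an independent target $Y$ whose law is equally likely to be $P$ or $Q$, and must name the class of $Y$. A \emph{rule} is a Borel function $\psi(x,y,z)\in[0,1]$ giving the probability of answering $P$. Its expected accuracy exceeds $1/2$ by
\begin{equation}\label{eq:adv}
\Adv(\psi;P,Q)=\frac12\iiint\psi(x,y,z)\,dP(x)\,d(P-Q)(y)\,dQ(z).
\end{equation}
Call $\psi$ \emph{universal} if this advantage is positive whenever $P\ne Q$.

Bleakley and Ramdas \cite{BR} proved that the one-nearest-neighbor (1-NN) rule is not universal, but that the randomized rule
\begin{equation}\label{eq:kernel}
\psi(x,y,z)=\tfrac12+\tfrac12\bigl(e^{-\|x-y\|^2}-e^{-\|z-y\|^2}\bigr)
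\end{equation}
is. On the line they also found a deterministic universal rule, the \emph{order rule}: cut the line just above the smaller reference, and give $Y$ the label of the reference on its side. For continuous distribution functions $F$ and $G$, its advantage is $\frac34W(P,Q)$, where
\[
W(P,Q)=\int(F-G)^2\,dH,\qquad H=\tfrac12(P+Q),
\]
is the Cram\'er--von Mises discrepancy.

The order rule is a short formula, and it does not depend on where the origin is. The deterministic rule that \cite{BR} obtains in higher dimensions is of another kind. It writes infinitely many binary features of each observation into the digits of one real number, and its authors caution that it comes with no geometric or computational guarantee. We would like to know whether this is avoidable. Is there a counterpart of the order rule in the plane?

A first attempt is to apply the order rule to the projections on a unit vector $\theta$. This never loses to chance, and its advantage is $\frac34W_\theta$, where $W_\theta$ is the discrepancy between the projected laws. To consult several directions, one would expect to have to choose among them at random. It turns out that three directions can be had without randomizing. For any $\theta_1,\theta_2,\theta_3$, we construct a deterministic rule with
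\begin{equation}\label{eq:three}
\Adv(\psi;P,Q)=\tfrac14\bigl(W_{\theta_1}+W_{\theta_2}+W_{\theta_3}\bigr)
\end{equation}
for all $P,Q$ with densities.

Our main result is the converse. \emph{Every deterministic translation-invariant rule that never loses to chance on densities either satisfies \eqref{eq:three} for some three directions, or never wins.} No regularity beyond measurability is assumed. A rule that may roll an $m$-sided die sees at most $3m$ directions, and this bound is attained. Finitely many projections do not determine a distribution when $d\ge2$, so none of these rules is universal.

One might then give up invariance and look for a more elaborate formula, such as a large neural network. We show that this fails too. When $d\ge2$, no rule that takes finitely many values and is definable in an o-minimal structure is universal. Thus some infinite process, such as the digit expansion in \cite{BR}, is necessary.

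The closest earlier work is \cite{BR}, whose impossibility theorems concern unknown or adversarial class priors. We know of no earlier impossibility theorem for a general class of rules in the balanced experiment. Averages of $W_\theta$ over directions were studied for two-sample testing by Kim et al.~\cite{KBW}. The question of which projections determine a measure is classical; see B\'elisle et al.~\cite{BMR}, and Vitushkin and Henkin \cite{VH} for the corresponding limitation of finitely many smooth nonlinear features. Our task is to show that a rule is confined to finitely many projections or features in the first place.

Section~\ref{sec:three} constructs the three-direction rule. Section~\ref{sec:inv} states the converse and its consequences, and Section~\ref{sec:def} treats finite formulas. Section~\ref{sec:ext} shows that the obstruction disappears with three training examples. The longer proofs are in the Appendix.

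\section{The partial success of deterministic rules}\label{sec:three}

\subsection{Setting and notation}

Except in Section~\ref{sec:ext}, $P$ and $Q$ have Lebesgue densities. We write $D=P-Q$ and $H=(P+Q)/2$, and a subscript $\theta$ on a measure denotes its image under $x\mapsto\theta\cdot x$.

A rule is \emph{safe} if its advantage is nonnegative for all such $P,Q$, and \emph{trivial} if its advantage is always zero. Universal rules are safe and nontrivial. The advantage is continuous in total variation, so a rule that is not safe loses to chance on some pair of finite mixtures of nondegenerate Gaussians.

An \emph{$m$-rule} is a rule with values in $\{0,1/m,\dots,1\}$. These are the rules that can be run with one roll of a fair $m$-sided die, and the $1$-rules are the deterministic ones. A rule is \emph{translation-invariant} if $\psi(x+t,y+t,z+t)=\psi(x,y,z)$ for all $x,y,z,t\in\R^d$.

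For any rule, put
\[
\phi(x,y,z)=\tfrac12\bigl(\psi(x,y,z)-\psi(z,y,x)\bigr),\qquad
K_z(x,y)=\phi(x,y,z)+\phi(y,x,z).
\]
Each $K_z$ is symmetric with $|K_z|\le1$. Since $\phi$ changes sign when its outer arguments are exchanged,
\begin{equation}\label{eq:cyc}
K_z(x,y)+K_x(y,z)+K_y(z,x)=0.
\end{equation}
Suppose that $\psi(x,y,z)+\psi(z,y,x)$ is almost everywhere (a.e.) a function of $(x,z)$ alone. Since $D$ has total mass zero, we may replace $\psi$ by $\phi$ in \eqref{eq:adv}. Substituting $P=H+D/2$ and $Q=H-D/2$ and using the antisymmetry of $\phi$ then gives
\begin{equation}\label{eq:quad}
\Adv(\psi;P,Q)=\frac14\iiint K_z(x,y)\,dD(x)\,dD(y)\,dH(z).
\end{equation}

\subsection{The three-direction rule}

Fix unit vectors $\theta_1,\theta_2,\theta_3$, not necessarily distinct. Let $\sigma_i(u)=\sgn(\theta_i\cdot u)$ and $\tau=\sigma_1\sigma_2\sigma_3$. Give the point $z$ of the triple $\{x,y,z\}$ the score
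\[
S_z=\frac14\Bigl(\sum_{i=1}^3\sigma_i(x-z)\sigma_i(y-z)+\tau(x-z)+\tau(y-z)-1\Bigr),
\]
and define $S_x$ and $S_y$ by permuting the roles. The \emph{three-direction rule} predicts $P$ if $S_x<S_z$ and $Q$ if $S_x>S_z$. If $S_x=S_z$, it predicts $P$ exactly when
\begin{equation}\label{eq:tie}
\sigma_1(x-y)\,\sigma_1(y-z)\,\sigma_1(z-x)=1.
\end{equation}

\begin{theo}\label{theo:three}
The three-direction rule is deterministic and translation-invariant, and its advantage is given by \eqref{eq:three}. It is therefore safe, and it beats chance exactly when $P_{\theta_i}\neq Q_{\theta_i}$ for some $i$.
\end{theo}

\begin{proof}
We ignore the null set of triples in which two points have the same projection on some $\theta_i$.

\smallskip\noindent\emph{Part 1: The scores.}
Let $M$ be the number of $i$ for which $\theta_i\cdot z$ lies between $\theta_i\cdot x$ and $\theta_i\cdot y$. The sum in $S_z$ equals $3-2M$, and $\tau(y-z)=(-1)^M\tau(x-z)$. For $M=0,1,2,3$, the score $S_z$ is therefore
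\[
\tfrac12\bigl(\tau(x-z)+1\bigr),\qquad 0,\qquad \tfrac12\bigl(\tau(x-z)-1\bigr),\qquad -1,
\]
respectively. So all scores lie in $\{-1,0,1\}$. Each direction has one middle point and $\tau$ is odd, which gives $S_x+S_y+S_z=\frac14(3+0-3)=0$. Hence the scores are either $-1,0,1$ in some order, or all zero.

\smallskip\noindent\emph{Part 2: The advantage.}
The product in \eqref{eq:tie} changes sign when any two points are exchanged. In particular, $\psi(x,y,z)+\psi(z,y,x)=1$ in all cases. If the scores are distinct, then
\[
K_z(x,y)=\tfrac12\sgn(S_z-S_x)+\tfrac12\sgn(S_z-S_y)=S_z.
\]
If they are all zero, then $\phi(x,y,z)=-\phi(y,x,z)$, and again $K_z(x,y)=S_z$. Insert this in \eqref{eq:quad}. Terms that do not involve both $x$ and $y$ vanish, and
\[
\int\sigma_i(x-z)\,dD(x)=-2D_{\theta_i}\bigl((-\infty,\theta_i\cdot z]\bigr).
\]
This gives \eqref{eq:three}. Finally, $W_\theta>0$ if and only if $P_\theta\ne Q_\theta$ \cite[Lemma~5.1]{BR}.
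\end{proof}

\section{The general failure of translation-invariant rules}\label{sec:inv}

\subsection{Three directions for each side of the die}\label{sec:main}

\begin{theo}\label{theo:die}
Let $\psi$ be a safe translation-invariant $m$-rule on $\R^d$. There are a set $\Theta$ of at most $3m$ unit vectors and vector-valued step functions $v_\theta$ on $\R$, each with finitely many jumps, such that
\begin{equation}\label{eq:die}
\Adv(\psi;P,Q)=\frac14\sum_{\theta\in\Theta}\int\Bigl\|\int v_\theta(r-t)\,dD_\theta(r)\Bigr\|^2dH_\theta(t).
\end{equation}
In particular, the accuracy is exactly $1/2$ whenever $P_\theta=Q_\theta$ for all $\theta\in\Theta$.
\end{theo}

\noindent The proof is in Section~\ref{app:die}. It writes $K_z$ in terms of a feature map whose inner products are multiples of $1/m$, so that the map can change only by jumping. Identity \eqref{eq:cyc} forces the jumps onto hyperplanes. It also shows that each direction costs at least $1/m$ out of a total budget of $3$. For deterministic rules the description is exact.

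\begin{theo}\label{theo:det}
Let $\psi$ be a deterministic, translation-invariant, safe and nontrivial rule on $\R^d$. Then \eqref{eq:three} holds for some unit vectors $\theta_1,\theta_2,\theta_3$. If $d=1$, then $\psi$ is a.e.\ equal to the order rule, applied either to $(x,y,z)$ or to $(-x,-y,-z)$.
\end{theo}

\noindent This is proved in Section~\ref{app:det}.

\subsection{Consequences}\label{sec:cons}

\begin{cor}\label{cor:no}
Let $d\ge2$. Every translation-invariant $m$-rule either loses to chance on a pair of Gaussian mixtures, or has accuracy exactly $1/2$ for $P=\mathcal N(0,I)$ and some $Q\ne P$ with a smooth positive density.
\end{cor}

\begin{proof}
Suppose the rule is safe. For each $\theta\in\Theta$ choose a nonzero vector $e_\theta\perp\theta$; if $\Theta$ is empty, first add any direction to it. Let $\chi\ge0$ be a nonzero smooth function with compact support, and put
\begin{equation}\label{eq:ghost}
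\rho=\Bigl(\prod_{\theta\in\Theta}\partial_{e_\theta}\Bigr)\chi .
\end{equation}
Then $\rho\ne0$, and its marginal along each $\theta\in\Theta$ vanishes. Obtain $Q$ by adding a small multiple of $\rho$ to the density of $P$.
\end{proof}

\begin{rem}\label{rem:sharp}
The number $3m$ is optimal for all $m$ and all $d\ge2$. The average of $m$ three-direction rules is an $m$-rule with advantage $\frac1{4m}\sum_{i\le3m}W_{\theta_i}$. Take the $\theta_i$ pairwise nonparallel. If a finite set $\Theta$ contains neither $\theta_i$ nor $-\theta_i$, choose each $e_\theta$ in \eqref{eq:ghost} with $e_\theta\cdot\theta_i\ne0$. The resulting $P$ and $Q$ agree along $\Theta$ but not along $\theta_i$, so the rule beats chance on them.
\end{rem}

The 1-NN rule beats chance on Gaussians with distinct means and a common covariance, but is not safe \cite{BR}. We can now say exactly how much randomness it takes to have both properties.

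\begin{cor}
A safe translation-invariant $m$-rule that beats chance on all pairs of distinct nondegenerate Gaussians with a common covariance exists if and only if $3m\ge d$. If the covariances may differ, the condition is $3m\ge d(d+1)/2$.
\end{cor}

\begin{proof}
For existence, use the rule in Remark~\ref{rem:sharp} with the coordinate directions $e_i$. In the second case, include also the directions of $e_i+e_j$ for $i<j$. Conversely, if $|\Theta|<d$, some $\mu\ne0$ is orthogonal to $\Theta$, and we take $\mathcal N(0,I)$ and $\mathcal N(\mu,I)$. If $|\Theta|<d(d+1)/2$, some small symmetric matrix $A\ne0$ has $\theta^{\mathsf T}A\theta=0$ on $\Theta$, and we take $\mathcal N(0,I)$ and $\mathcal N(0,I+A)$. (This count of directions is as in \cite{FMR}.)
\end{proof}

The failure of 1-NN itself also has a general explanation, proved in Section~\ref{app:det}.

\begin{cor}\label{cor:dist}
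A nontrivial translation-invariant rule loses to chance on some pair of Gaussian mixtures in each of the following cases:
\begin{enumerate}
\item[(i)] it is deterministic and unchanged when all three points are negated;
\item[(ii)] it is an $m$-rule, it is invariant under rotations, and $d\ge2$.
\end{enumerate}
Case (i) covers every nontrivial deterministic function of the three pairwise distances, for any norm and in any dimension.
\end{cor}

\section{Beyond translation invariance}\label{sec:def}

We now allow the rule to treat different parts of space differently, but require it to be given by a finite formula. Formally, fix an o-minimal expansion of the real field \cite{vdD}, and call a set or function \emph{definable} if it is definable there with real parameters. By Wilkie's theorem \cite{Wilkie}, this covers everything computed by a bounded number of arithmetic operations, comparisons, exponentials and logarithms. Examples include finite decision trees, thresholded Gaussian kernel machines, and thresholded neural networks with ReLU, sigmoid or softmax units.

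\begin{theo}\label{theo:def}
Let $d\ge2$ and $r\in\mathbb N$. Let $\psi$ be a safe definable rule on $\R^d$ that takes finitely many values. There is a nonzero, compactly supported $C^r$ function $\rho$ with integral zero such that $\Adv(\psi;P,Q)=0$ whenever the densities of $P$ and $Q$ differ by a multiple of $\rho$. In particular, no definable $m$-rule on $\R^d$ is universal.
\end{theo}

\noindent Section~\ref{app:def} gives the proof. The feature map now depends on the $d$-dimensional parameter $z$, but \eqref{eq:cyc} confines its relevant components to finitely many one-parameter families. On a suitable ball, the rule can then detect a perturbation only through finitely many scalar features.

\begin{rem}
The restrictions in Corollary~\ref{cor:no} and Theorem~\ref{theo:def} are all needed. The order rule is universal for $d=1$. The encoded rule of \cite{BR} is deterministic and universal in every dimension. The kernel rule \eqref{eq:kernel} is invariant, definable and universal, but takes infinitely many values. Since any Bernoulli variable can be simulated with at most two fair tosses on average, our results concern the worst-case number of tosses.
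\end{rem}

\section{Extension: one more training example}\label{sec:ext}

The obstruction is specific to having one example from each class. Given a further example, we can measure distances from it. This device comes from two-sample testing \cite{HT,HH,Pan}.

\begin{prop}
Let $X'\sim P$ be independent of the experiment. Apply the order rule to $\|X-X'\|$, $\|Y-X'\|$ and $\|Z-X'\|$. This classifier is deterministic, semialgebraic, and invariant under translations, orthogonal maps and dilations. It beats chance for all distinct Borel probability measures $P,Q$ on $\R^d$.
\end{prop}

\begin{proof}
By \cite[Theorem~5.4]{BR}, the advantage given $X'=w$ is nonnegative, and it vanishes only if $P$ and $Q$ agree on all closed balls centered at $w$. Suppose this happens for $P$-almost every $w$. The derivative of $Q$ with respect to $P$ along balls then equals $1$ $P$-almost everywhere. The differentiation theorem for Radon measures \cite[Theorem~2.12]{Mattila} gives $Q\ge P$, so $Q=P$.
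\end{proof}

\section{Conclusion}

With one example from each class, a deterministic translation-invariant rule that never loses to chance can match the average of three order rules, and can achieve nothing else apart from chance itself. Each side of a die adds three directions. From dimension two onward, a universal rule with bounded randomness can be neither translation-invariant nor given by a finite formula. A third labeled point is enough to obtain a universal rule that is deterministic, invariant and explicit.

\appendix
\renewcommand\thesubsection{\thesection.\Roman{subsection}}
\section{Appendix}

\subsection{Two preliminary lemmas}

Call a bounded symmetric measurable kernel $k$ on $\R^d$ \emph{conditionally positive} if $\iint k\,dD\,dD\ge0$ for every finite absolutely continuous signed measure $D$ of total mass zero.

\begin{lem}\label{lem:var}
If $\psi$ is safe, then $\psi(x,y,z)+\psi(z,y,x)$ is a.e.\ a function of $(x,z)$, so that \eqref{eq:quad} holds. Moreover, $K_z$ is conditionally positive for a.e.\ $z$.
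\end{lem}

\begin{proof}
Write $\psi[\cdot,\cdot,\cdot]$ for the integral of $\psi$ against three measures. Let $R$ be a probability measure and $D$ a signed measure of mass zero, both absolutely continuous. First assume that $|D|\le cR$ for some $c$. For small $t$ of either sign, the pair $(R+tD,R)$ has advantage $\frac t2\psi[R,D,R]+O(t^2)\ge0$, so $\psi[R,D,R]=0$. We remove the assumption by replacing $R$ with a normalization of $R+\epsilon|D|$ and letting $\epsilon\downarrow0$. Polarization gives $\psi[R,D,R']+\psi[R',D,R]=0$ for all $R,R',D$, which is the first claim.

Applying \eqref{eq:quad} to the pair $R\pm tD$ and using the same approximation gives $\iiint K_z\,dD\,dD\,dR(z)\ge0$ for all $R,D$. So for each $D$, the inner integral is nonnegative for a.e.\ $z$. A countable set of measures $D$, dense in total variation, completes the proof.
\end{proof}

The next lemma is a measurable, finite-valued form of Schoenberg's embedding \cite{Sch}.

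\begin{lem}\label{lem:step}
Let $k$ be conditionally positive and take finitely many values. There is a finite or countable partition of $\R^d$ into sets $A_i$ of positive measure such that $k$ equals a constant $k_{ij}$ a.e.\ on $A_i\times A_j$. There are also vectors $w_i$ in a Hilbert space, with $w_1=0$, such that
\[
k_{ij}=\ip{w_i}{w_j}+a_i+a_j,\qquad a_i=k_{i1}-\tfrac12k_{11}.
\]
\end{lem}

\begin{proof}
Let $\gamma$ be the standard Gaussian measure, and let $\tilde k(x,y)=k(x,y)-\alpha(x)-\alpha(y)$ be $k$ centered in each variable under $\gamma$. It defines a positive Hilbert--Schmidt operator on $L^2(\gamma)$, with eigenvalues $\lambda_l$ and eigenfunctions $e_l$. Its compression to the step functions of a finite partition has trace
\[
\sum_A\gamma(A)^{-1}\iint_{A\times A}\tilde k\,d\gamma\,d\gamma\le\|\tilde k\|_\infty .
\]
Refining the partitions and using Fatou's lemma gives $\sum_l\lambda_l<\infty$. Hence $w(x)=(\sqrt{\lambda_l}\,e_l(x))_l$ lies in $\ell^2$ for a.e.\ $x$, and $k(x,y)=\ip{w(x)}{w(y)}+\alpha(x)+\alpha(y)$ a.e.

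Let $\mathcal S\subset\ell^2\times\R$ be the support of the law of $(w,\alpha)$. For $\xi=(w,\alpha)$ and $\xi'=(w',\alpha')$, put $B(\xi,\xi')=\ip w{w'}+\alpha+\alpha'$. By continuity, $B$ takes only values of $k$ on all of $\mathcal S\times\mathcal S$. Now
\[
\|w-w'\|^2=B(\xi,\xi)+B(\xi',\xi')-2B(\xi,\xi'),
\]
and $2(\alpha-\alpha')=B(\xi,\xi)-B(\xi',\xi')$ when $w=w'$. Thus $\mathcal S$ is uniformly discrete, so it is countable and each of its points is an atom. Take the $A_i$ to be the preimages of these points, absorbing a null set into $A_1$, and translate the vectors so that the first is zero.
\end{proof}

\subsection{Proof that at most \texorpdfstring{$3m$}{3m} directions are seen (from Section~\ref{sec:main})}\label{app:die}

\noindent\emph{Step 1: A discrete feature map.}
Put $k=K_0$, so that $K_z(x,y)=k(x-z,y-z)$. By Lemma~\ref{lem:var} and invariance, $k$ is conditionally positive, and $\psi(x,y,0)+\psi(0,y,x)=s(x)$ a.e.\ for an even function $s$. Thus
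\begin{equation}\label{eq:ks}
k(x,y)=\psi(x,y,0)+\psi(y,x,0)-\tfrac12s(x)-\tfrac12s(y)\quad\text{a.e.}
\end{equation}
Apply Lemma~\ref{lem:step}. Set $v=w_i$ and $a=a_i$ on $A_i$, and let $\mathcal H$ be the closed span of the $w_i$. The function $a$ takes finitely many values, and $\|w_i-w_j\|^2=k_{ii}+k_{jj}-2k_{ij}\le4$. The inner product $\ip{w_i}{w_j}=k_{ij}-k_{i1}-k_{1j}+k_{11}$ is a double difference of $k$, in which the terms in $s$ cancel. It therefore lies in $\frac1m\mathbb Z$.

Let $\Lambda$ be the weak closure of $\{w_i\}$. It is compact and metrizable in the weak topology, and has norm diameter at most $2$. Taking limits in one argument at a time shows that inner products between elements of $\Lambda$, and hence between elements of $\Lambda-\Lambda$, lie in $\frac1m\mathbb Z$. So $\Lambda$ is uniformly discrete in norm, and is countable.

For $j\in\mathcal H$, write $h_j=\ip{v(\cdot)}{j}$. Since $w_1=0$, the function $h_j$ is a.e.\ constant only if $j=0$. With $b(x)=a(x)+a(-x)$, identity \eqref{eq:cyc} says that for a.e.\ $(x,y)$,
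\begin{equation}\label{eq:id}
\begin{split}
\ip{v(x)}{v(y)}+\ip{v(-x)}{v(y-x)}&+\ip{v(-y)}{v(x-y)}\\
&+b(x)+b(y)+b(x-y)=0.
\end{split}
\end{equation}

\medskip\noindent\emph{Step 2: Jumps lie on affine subspaces.}
Consider the image of Lebesgue measure under $x\mapsto(x,v(x))$, and its support in $\R^d\times\Lambda$, with the weak topology on $\Lambda$. Let $C(u)$ be the section of this support at $u$. The map $C$ has closed graph, each $C(u)$ is nonempty by compactness, and $v(x)\in C(x)$ a.e.

Call $y$ \emph{good} if $v(\pm y)\in C(\pm y)$ and \eqref{eq:id} holds at $y$ for a.e.\ $x$. Almost every point is good, so every $p\in C(u)$ is a weak limit of $v(y_n)$ along good points $y_n\to u$. Pass to a subsequence along which $v(-y_n)\rightharpoonup q$ and $b(y_n)\to\beta$. Translation is continuous in $L^1_{\rm loc}$, so \eqref{eq:id} gives, for a.e.\ $x$,
\begin{equation}\label{eq:lim}
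\ip{v(x)}{p}+\ip{v(-x)}{v(u-x)}+\ip{q}{v(x-u)}+b(x)+\beta+b(x-u)=0.
\end{equation}
Subtracting the same identity for another limit $(p',q',\beta')$ at $u$, we find that
\begin{equation}\label{eq:transport}
h_{p-p'}(\cdot+u)+h_{q-q'}\quad\text{is a.e.\ constant.}
\end{equation}

Fix $j\ne0$ and $j'$. If $h_j(\cdot+u)+h_{j'}$ is a.e.\ constant for two values of $u$, then translation by their difference changes $h_j$ by a constant. That constant is zero because $h_j$ is bounded. So all such $u$ lie in one coset of the group of a.e.\ periods of $h_j$. This is a proper closed subgroup of $\R^d$, and the coset is a countable union of parallel proper affine subspaces. If they are hyperplanes with normal $\theta$, then $h_j$ is a.e.\ a function of $\theta\cdot x$.

Collect these subspaces over the countably many $j,j'\in\Lambda-\Lambda$ with $j\neq0$. Let $\Theta_0$ contain one unit normal for each parallel class of hyperplanes that occurs. Let $T\subset\R$ be a countable additive group containing all their offsets. Let $E$ be the union of the collected subspaces of codimension at least two, their negatives, and all sets $\{\theta\cdot x\in T,\ \theta'\cdot x\in T\}$ with $\theta\ne\theta'$ in $\Theta_0$. Then $E=-E$ is a countable union of affine subspaces of codimension at least two, and is empty if $d=1$. We have shown:
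\begin{itemize}
\item[($*$)] If $u\notin E$ and $p\ne p'$ belong to $C(u)$, then exactly one $\theta\in\Theta_0$ has $\theta\cdot u\in T$, and $h_{p-p'}$ is a.e.\ a function of $\theta\cdot x$.
\end{itemize}

\noindent\emph{Step 3: Different directions are orthogonal.}
Let $\mathcal H_\theta$ be the closed span of the sets $C(u)-C(u)$ over all $u\notin E$ with $\theta\cdot u\in T$. Let $\Pi_\theta$ be the orthogonal projection onto it. By ($*$), $\Pi_\theta v(x)$ is a.e.\ a function of $\theta\cdot x$. By compactness, $\Pi_\theta C(u)$ is obtained from $\Pi_\theta v$ in the way that $C(u)$ is obtained from $v$. It therefore depends only on $\theta\cdot u$.

If $t\notin T$, the hyperplane $\{\theta\cdot x=t\}$ contains a point $u\notin E$ with $\theta'\cdot u\notin T$ for all $\theta'\in\Theta_0$. At that point $C(u)$ is a singleton. We may thus define $v_\theta$ on $\R\setminus T$ by
\[
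\Pi_\theta C(u)=\{v_\theta(\theta\cdot u)\}\qquad\text{whenever }\theta\cdot u\notin T .
\]
It is weakly continuous there, because $C$ has closed graph. If $u\notin E$ and $\theta'\cdot u\in T$ for some $\theta'\ne\theta$, then $\theta\cdot u\notin T$, so $\Pi_\theta$ annihilates $C(u)-C(u)$. Hence $\mathcal H_\theta\perp\mathcal H_{\theta'}$.

Suppose $j$ is orthogonal to every $\mathcal H_\theta$. By ($*$), $u\mapsto\ip{C(u)}{j}$ is single-valued off $E$. It is continuous with countable range, so it is constant on each segment that misses $E$. Almost every pair of points spans such a segment. Thus $h_j$ is a.e.\ constant, and $j=0$. With $\Theta=\{\theta\in\Theta_0:\mathcal H_\theta\ne0\}$, we obtain the orthogonal decomposition
\begin{equation}\label{eq:ridge}
v(x)=\sum_{\theta\in\Theta}v_\theta(\theta\cdot x)\quad\text{a.e.}
\end{equation}

\medskip\noindent\emph{Step 4: An identity between jumps.}
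For $\theta\in\Theta$ and $t\in T$, fix $u_{\theta,t}\notin E$ with $\theta\cdot u_{\theta,t}=t$. Choose $\epsilon_n\to0$ in $\R^d$ so that:
\begin{itemize}
\item $\theta\cdot\epsilon_n\notin T$ for all $\theta\in\Theta$;
\item $\epsilon_n$ and all the points $u_{\theta,t}\pm\epsilon_n$ are good;
\item $x=\epsilon_n$ satisfies each instance of \eqref{eq:lim} with $u=0$ that holds a.e.
\end{itemize}
There are only countably many triples $(p,q,\beta)$, so these conditions exclude a null set. Pass to a diagonal subsequence along which $v$ converges weakly and $a$ converges at $\pm\epsilon_n$ and at all $\pm u_{\theta,t}\pm\epsilon_n$. We may also assume that each $\theta\cdot\epsilon_n$ eventually has constant sign, and we orient $\theta$ to make it positive. Define the weak limits
\[
J_\theta(t)=\lim_n\bigl(v_\theta(t+\theta\cdot\epsilon_n)-v_\theta(t-\theta\cdot\epsilon_n)\bigr),\qquad t\in T .
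\]

Apply \eqref{eq:transport} at $u=u_{\theta,t}$ to the sequences $u+\epsilon_n$ and $u-\epsilon_n$. Here $p,p'\in C(u)$ and $q,q'\in C(-u)$, so both differences lie in $\mathcal H_\theta$. Hence $p-p'=J_\theta(t)$ and $q-q'=-J_\theta(-t)$. In particular $J_\theta(t)\in\Lambda-\Lambda$, and
\[
\ip{v_\theta(r+t)}{J_\theta(t)}-\ip{v_\theta(r)}{J_\theta(-t)}
\]
is constant for a.e.\ $r$. By continuity it is constant on $\R\setminus T$. Comparing $r=\theta\cdot\epsilon_n$ with $r=-\theta\cdot\epsilon_n$ and letting $n\to\infty$ yields
\begin{equation}\label{eq:jump}
\|J_\theta(t)\|^2=\ip{J_\theta(0)}{J_\theta(-t)},\qquad t\in T .
\end{equation}

\medskip\noindent\emph{Step 5: Each $v_\theta$ is a step function that jumps at zero.}
Fix $\theta\in\Theta$ and write $J=J_\theta$. The space $\mathcal H_\theta$ is spanned by nonzero vectors $j\in\mathcal H_\theta\cap(\Lambda-\Lambda)$. For such $j$, the function $\eta_j=\ip{v_\theta}{j}$ is nonconstant and continuous on $\R\setminus T$, with values in a finite subset of $\frac1m\mathbb Z$. Let $\Delta_j$ be the set of real numbers near which $\eta_j$ is not constant. It is nonempty, closed and contained in $T$. By Baire's theorem, its isolated points are dense in it.

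At an isolated point $t$ of $\Delta_j$, the function $\eta_j$ has an ordinary nonzero jump, equal to $\ip{J(t)}{j}$. So $J(t)\ne0$, and \eqref{eq:jump} gives $J(0)\ne0$. Therefore
\begin{equation}\label{eq:cost}
\|J_\theta(0)\|^2\in\{1/m,2/m,\dots\}.
\end{equation}

Now take $j=J(0)$. By \eqref{eq:jump}, the jump of $\eta_j$ at each isolated point $t$ is $\|J(-t)\|^2$, so it is at least $1/m$. Since $\eta_j$ is bounded, an open interval containing no accumulation point of $\Delta_j$ contains only finitely many points of $\Delta_j$. If the closed countable set of accumulation points were nonempty, it would have an isolated point, and the intervals on its two sides would give a contradiction. So $\Delta_{J(0)}$ is finite.

If $J(t)\ne0$, then $-t\in\Delta_{J(0)}$ by \eqref{eq:jump}. Hence $\{t:J(t)\ne0\}$ is finite. This set contains the isolated points of every $\Delta_j$, and so contains every $\Delta_j$. Thus $v_\theta$ is a step function with the finitely many jumps $J(t)$. Formula \eqref{eq:die} now follows from \eqref{eq:quad} and \eqref{eq:ridge}.

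\medskip\noindent\emph{Step 6: The budget.}
Let $p$, $q$ and $\beta$ be the limits of $v(\epsilon_n)$, $v(-\epsilon_n)$ and $b(\epsilon_n)$. Identity \eqref{eq:lim} with $u=0$ and $x=\epsilon_n$ reads
\[
\ip{v(\epsilon_n)}{p+q}+\|v(-\epsilon_n)\|^2+2b(\epsilon_n)+\beta=0.
\]
The norm is weakly lower semicontinuous, so $\|p\|^2+\ip pq+\|q\|^2+3\beta\le0$. Equivalently,
\[
\|p-q\|^2\le-3\bigl(\ip pq+\beta\bigr).
\]
The quantity $\ip pq+\beta$ is an iterated limit of $\ip{v(\epsilon_n)}{v(-\epsilon_l)}+a(\epsilon_n)+a(-\epsilon_l)$. Each of these numbers is some $k_{ij}$, and is at least $-1$. Since $\Pi_\theta(p-q)=J_\theta(0)$, we conclude that
\begin{equation}\label{eq:budget}
\sum_{\theta\in\Theta}\|J_\theta(0)\|^2\le3 .
\end{equation}
Together with \eqref{eq:cost}, this gives $|\Theta|\le3m$ and proves Theorem~\ref{theo:die}. \hfill$\square$

\subsection{Deterministic rules and further symmetries (from Sections~\ref{sec:main} and~\ref{sec:cons})}\label{app:det}

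\begin{proof}[Proof of Theorem~\ref{theo:det}]
Keep the notation of Section~\ref{app:die}, with $m=1$. Each $n_\theta=\|J_\theta(0)\|^2$ is a positive integer.

\smallskip\noindent\emph{Step 1: The only jump is at zero.}
Suppose $J_\theta(t)\ne0$ for some $t\ne0$. Then \eqref{eq:jump} gives $J_\theta(-t)\ne0$, and
\[
\ip{v_\theta(+\infty)-v_\theta(-\infty)}{J_\theta(0)}=\sum_{t'}\|J_\theta(t')\|^2\ge n_\theta+2 .
\]
As $\Lambda$ has diameter at most $2$, the left side is at most $2\sqrt{n_\theta}<n_\theta+2$. So no such $t$ exists.

List the directions as $\theta_1,\dots,\theta_n$, repeating each $\theta$ exactly $n_\theta$ times. Then \eqref{eq:die} becomes $\Adv=\frac14\sum_{i\le n}W_{\theta_i}$. By nontriviality and \eqref{eq:budget}, $1\le n\le3$.

\smallskip\noindent\emph{Step 2: The number $n$ is a multiple of three.}
Let $\kappa=k_{ii}$ on $A_i$. The function $s$ has values in $\{0,1,2\}$. Applying \eqref{eq:ks} on a subset of $A_i$ of positive measure on which $s$ is constant shows that $\kappa$ is integer-valued. For a.e.\ $(x,y)$,
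\begin{equation}\label{eq:kappa}
\begin{split}
2k(x,y)&=\kappa(x)+\kappa(y)-\|v(x)-v(y)\|^2\\
&=\kappa(x)+\kappa(y)-\#\{i:(\theta_i\cdot x)(\theta_i\cdot y)<0\}.
\end{split}
\end{equation}
Put $c(x,y)=\kappa(x-y)+\kappa(y-x)$. A triple has one middle point in each direction, so \eqref{eq:cyc} gives $c(x,y)+c(y,z)+c(z,x)=n$ a.e. Integrating over $y$ and $z$ against the Gaussian measure $\gamma$ shows that $\int c(x,y)\,d\gamma(y)$ is a.e.\ constant. Integrating over $z$ alone then shows that $c$ is a.e.\ constant, hence equal to $n/3$. Since $c$ is integer-valued, $n=3$. This proves \eqref{eq:three}, and also
\begin{equation}\label{eq:odd}
\kappa(x)+\kappa(-x)=1\quad\text{a.e.}
\end{equation}

\smallskip\noindent\emph{Step 3: Uniqueness on the line.}
Since $|\kappa|\le1$, \eqref{eq:odd} gives $\kappa\in\{0,1\}$ a.e. For a.e.\ $x$ with $\kappa(x)=1$, we have $k(x,y)=1$ on a set of $y$ of positive measure. There $\phi(x,y,0)=1/2$, which forces $s(x)=1$. As $s$ is even, $s=1$ a.e. Thus $\psi=\frac12+\phi$ a.e., and $k$ is a.e.\ integer-valued.

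Now let $d=1$. By \eqref{eq:kappa}, $\kappa$ is a.e.\ constant on each half-line. After a reflection we may assume that it equals $1$ on the positive one. For a.e.\ $t_1<t_2<t_3$, \eqref{eq:kappa} gives $K_{t_1}(t_2,t_3)=1$ and $K_{t_2}(t_1,t_3)=-1$. Hence
\[
\psi(t_2,t_3,t_1)=\psi(t_3,t_2,t_1)=1,\qquad\psi(t_3,t_1,t_2)=0 .
\]
So when $x>z$, the rule predicts $P$ exactly when $y>z$. The case $x<z$ follows from $s=1$. This is the order rule.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dist}]
Suppose the rule is safe. In case (i), $k(-x,-y)=k(x,y)$. Restricting both arguments to a set $A_i\cap(-A_j)$ of positive measure gives $k_{ii}=k_{jj}$. So $\kappa$ is a.e.\ even, which contradicts \eqref{eq:odd} because $\kappa$ is integer-valued.

In case (ii), note that a.e.
\[
k(x,y)-k(x,y')-k(x',y)+k(x',y')=\ip{v(x)-v(x')}{v(y)-v(y')}.
\]
This vanishes a.e.\ for arguments in a ball exactly when $v$ is a.e.\ constant on that ball. The set of points near which $v$ is not a.e.\ constant is therefore rotation-invariant. By \eqref{eq:ridge} and nontriviality, it is a nonempty finite union of hyperplanes. This is impossible for $d\ge2$.
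\end{proof}

\subsection{Proof that finite formulas fail (from Section~\ref{sec:def})}\label{app:def}

We use the following standard facts \cite[Chapters 3, 4, 6 and 7]{vdD}.
\begin{itemize}
\item For each finite $r$, finitely many definable sets and functions admit a common decomposition into finitely many $C^r$ cells, on which the functions are $C^r$.
\item A definable subset of $\R^n$ is null if and only if it has empty interior, if and only if its dimension is less than $n$. In particular, ``for almost every'' is a definable quantifier.
\item A nonempty definable set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$. For a definable map, the set of points whose fiber has dimension $e$ is definable, and taking its preimage adds $e$ to its dimension.
\item The finite members of a definable family have bounded size. One can definably choose a point from each nonempty member of a definable family, and a representative from each class of a definable equivalence relation.
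\end{itemize}

\noindent\emph{Step 1: A definable feature map.}
Write $x\sim_zx'$ if $K_z(x,\cdot)=K_z(x',\cdot)$ a.e., and choose representatives definably in $(z,x)$. For each $z$, the representatives of the classes with nonempty interior form a countable definable set. That set is finite, and its size is at most some $n$ independent of $z$. Number these classes by the lexicographic order of their representatives.

By Lemmas~\ref{lem:var} and~\ref{lem:step}, for a.e.\ $z$ these classes cover almost all of $\R^d$, and $K_z$ is given on their products by a conditionally positive matrix. The matrix depends definably on $z$, and only finitely many matrices are possible. Represent each of them as in Lemma~\ref{lem:step}. We obtain definable maps $v:\R^{2d}\to\R^n$ and $a:\R^{2d}\to\R$ with finitely many values, set to zero on the exceptional set, such that
\[
K_z(x,y)=\ip{v(z,x)}{v(z,y)}+a(z,x)+a(z,y)\quad\text{a.e.}
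\]
By \eqref{eq:quad}, it suffices to find a nonzero $\rho\in C_c^r$ with integral zero such that
\begin{equation}\label{eq:goal}
\int v(z,x)\rho(x)\,dx=0\quad\text{for a.e.\ }z .
\end{equation}

\medskip\noindent\emph{Step 2: The jump set.}
Let $\Sigma\subset\R^{2d}$ be a closed null definable set, symmetric under exchange of the two points, outside which $v$ and $a$ are locally constant. Put $b(x,y)=a(x,y)+a(y,x)$. By \eqref{eq:cyc},
\begin{equation}\label{eq:id2}
\begin{split}
\ip{v(z,x)}{v(z,y)}+\ip{v(x,y)}{v(x,z)}&+\ip{v(y,z)}{v(y,x)}\\
&+b(x,y)+b(y,z)+b(z,x)=0
\end{split}
\end{equation}
holds a.e. By local constancy, it holds whenever none of the three pairs is in $\Sigma$.

Write $\Sigma_z=\{y:(z,y)\in\Sigma\}$. Let $U$ be the complement of the closure of $\{z:\Sigma_z\text{ is not null}\}$; it is open and has full measure. Decompose $\Sigma$ into $C^1$ cells. Remove the closures of the cells of dimension below $2d-1$ and the frontiers of the others. What remains is a $C^1$ hypersurface, relatively open in $\Sigma$. Let $\Sigma^*$ consist of its points $(z,y)\in U^2$ at which the normal has nonzero $z$-component.

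That component cannot vanish on a relatively open piece of the hypersurface in $U^2$. Such a piece would contain $B'\times\{y\}$ for some ball $B'$, contradicting $y\in U$. Hence $(\Sigma\cap U^2)\setminus\Sigma^*$ has dimension at most $2d-2$. For a.e.\ $z\in U$, its section $E_z$ has dimension at most $d-2$ and is relatively closed in $U$.

\medskip\noindent\emph{Step 3: Jumps give one-parameter families.}
Near a point $(z,y)\in\Sigma^*$, the set $\Sigma$ has two sides. On each of them, $v(z,y)$, $v(y,z)$ and $b(y,z)$ are constant. Let $j$, $j'$ and $\beta$ be their respective jumps. For $x$ outside the null set $\Sigma_z\cup\Sigma_y$, subtracting \eqref{eq:id2} on the two sides gives
\begin{equation}\label{eq:wall}
\ip{v(z,x)}{j}=-\ip{v(y,x)}{j'}-\beta .
\end{equation}
The same identity, with the same $j,j',\beta$, holds at all nearby points $(z',y)\in\Sigma^*$. These $z'$ form a hypersurface in $\R^d$, and the right side does not depend on $z'$. So the function $h_{j,z}=\ip{v(z,\cdot)}{j}$ is a.e.\ unchanged as $z$ moves along this hypersurface.

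For each of the finitely many differences $j$ of values of $v$, declare $z$ and $z'$ equivalent if $h_{j,z}=h_{j,z'}$ a.e. Let $\Omega_j$ be the union of the classes of dimension at least $d-1$, and let $\Gamma_j$ be a definable set of representatives of these classes. The fiber dimension formula gives $\dim\Gamma_j\le1$. By \eqref{eq:wall}, if $v$ has jump $j$ at $(z,y)\in\Sigma^*$, then $z\in\Omega_j$.

\medskip\noindent\emph{Step 4: Finitely many scalar features.}
Each $\Gamma_j$ is a finite union of points and definable arcs. So the functions $h_{j,z}$ with $z\in\Gamma_j$ belong to finitely many definable families $g(\cdot,t)$, $t\in\R$, each taking finitely many values. Take a cell decomposition of $\R^d\times\R$ on whose cells all these $g$ are constant. Over some open ball $B\subset U$, the cells are the graphs of definable functions $f_1<\dots<f_N$ and the bands they delimit. We may assume $N\ge1$. On $B$, each $g(\cdot,t)$ is a linear combination of $1$ and the indicators of $\{f_i<t\}$ and $\{f_i=t\}$.

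Suppose that $\rho$ is integrable, is supported in $B$, and that
\begin{equation}\label{eq:marg}
\text{the image of }\rho(x)\,dx\text{ under each }f_i\text{ is zero.}
\end{equation}
We claim that \eqref{eq:goal} holds. Let $V_z$ be the span of $\{j:z\in\Omega_j\}$. By \eqref{eq:marg}, $\rho$ has integral zero and $\int v(z,x)\rho(x)\,dx$ is orthogonal to $V_z$.

Now let $z\in U$ have $\dim E_z\le d-2$, and let $w\perp V_z$. By Step~3, $\ip{v}{w}$ does not jump at any point $(z,y)\in\Sigma^*$. So $\ip{v(z,\cdot)}{w}$ extends from $B\setminus\Sigma_z$ to a locally constant function on $B\setminus E_z$. The latter set is connected, so the function is a.e.\ constant on $B$, and its integral against $\rho$ is zero. The vector in \eqref{eq:goal} is thus orthogonal to both $V_z$ and $V_z^\perp$, which proves the claim.

\medskip\noindent\emph{Step 5: An invisible perturbation.}
It remains to satisfy \eqref{eq:marg}. We use the classical method of counting derivatives from the theory of superpositions; compare \cite{VH}. Since $d\ge2$, there is an $\ell$ with $\binom{\ell+d}{d}>N(\ell+1)$. Shrink $B$ so that the $f_i$ are $C^\ell$. For a smooth function $g$ on $\R$ and a multi-index with $|\alpha|\le\ell$,
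\[
\partial^\alpha(g\circ f_i)(x)=\sum_{l=0}^{\ell}M_{\alpha,i,l}(x)\,g^{(l)}(f_i(x)),
\]
where the $M_{\alpha,i,l}$ are definable and do not depend on $g$. The $N(\ell+1)$ equations $\sum_\alpha c_\alpha M_{\alpha,i,l}(x)=0$ have more unknowns than equations. Choose a nowhere-zero solution $(c_\alpha(x))_\alpha$ definably, and shrink $B$ so that it is $C^{\ell+r}$.

The operator $L=\sum_\alpha c_\alpha\partial^\alpha$ is nonzero and annihilates every $g\circ f_i$. Its formal adjoint $L^*$ is also nonzero, so $\rho=L^*\chi\ne0$ for some smooth $\chi$ with compact support in $B$. This $\rho$ is $C^r$, and
\[
\int(g\circ f_i)\,\rho\,dx=\int L(g\circ f_i)\,\chi\,dx=0
\]
for all smooth $g$ and all $i$. This is \eqref{eq:marg}. Adding a small multiple of $\rho$ to the standard Gaussian density gives a distinct pair on which the accuracy is exactly $1/2$, and Theorem~\ref{theo:def} follows. \hfill$\square$

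\end{document}
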